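\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf\large On the Exact Attention Rank Needed for Nearest-Neighbor Search\\ by Deep Transformers with Unbounded Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One attention head of rank $d$ finds the nearest neighbor of a query among any number $N$ of unit vectors in $\R^d$, and Amsel, Yehudai and Bruna conjectured that depth cannot replace this rank in long contexts. For $d\ge4$ we determine the least rank with which a transformer of any fixed depth and width can solve the task, with no bound on its weights or precision. Under causal or cross-attention it is exactly $d$ for hardmax and $d-1$ for softmax, while it is $1$ if the context may attend to the query. Two ranks below the causal thresholds the error exceeds an absolute constant, and piecewise polynomial hardmax models of fixed depth $L$ need width $N^{\Omega(1/L)}$.
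\end{abstract}

We consider the nearest-neighbor function of \emph{targets} $X=(x_1,\dots,x_N)$ and a \emph{source} $y$ on the unit sphere of $\R^d$,
$$f(X,y)=\operatorname*{arg\,max}_{x\in\{x_1,\dots,x_N\}}\ip{x}{y}.$$
The \emph{rank} of an attention head is the dimension of its queries and keys. A \emph{soft} head uses softmax. A \emph{hard} head averages over the largest logits, or takes the first of them. An architecture has \emph{fixed size} if its depth, width and number of heads do not depend on $N$. We say that it \emph{approximates} $f$ if
\begin{equation}\label{eq:approx}
\inf_{\Psi}\ \mathbb{E}\,\|\Psi(X,y)-f(X,y)\|^2=0\qquad\text{for every }N,
\end{equation}
where the points are independent and uniform, and $\Psi$ ranges over all settings of the weights and positional encodings. We find the least rank at which a fixed-size architecture has this property.

Let us first recall the \underline{\textbf{rank conjecture}}. A single head of rank $d$ satisfies \eqref{eq:approx}. Amsel, Yehudai and Bruna \cite{amsel} proved that one layer of low-rank heads needs very many heads already for $N=2$, and that a second layer removes this obstacle for $N=2$. They conjectured that in long contexts full rank is necessary at any depth \cite[Section 6]{amsel}. The question matters because the heads of practical models have rank far below the embedding dimension.

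The related lower bounds of \cite{sanford,yu,kozachinskiy} also concern one attention layer. The bound of \cite{chen} covers multi-layer decoders, but it counts communicated bits. It therefore requires bounded precision, and it constrains the total width rather than the rank. Our lower bounds allow arbitrary real weights, so that a single query coordinate may carry any number of bits.

The answer depends on whether the targets may attend to the source. If they may, then each target can compute its own score, and the conjecture fails for an elementary reason. We show this with the layers of \cite[Section 6]{amsel}: attention only, with residual connections and concatenated positional encodings, every token attending to all other tokens.

\begin{theorem}[On the Sufficiency of Rank One without a Causal Mask]\label{th:unmasked}
Three such layers with $O(d)$ heads of rank one approximate $f$.
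\end{theorem}

\begin{proof}
Append to each token the constant $1$, zero scratch coordinates, and a marker equal to $1$ at the source and $0$ elsewhere. In the first layer, $d$ hard heads with query $1$ and the marker as key copy $y$ to every target. The second layer has $2d$ soft heads with queries $\pm t(x_{i,k}-y_k)-1$ and with the marker as both key and value. For $N\ge2$ put $\phi(\tau)=e^{\tau-1}/(e^{\tau-1}+N-1)$. At target $i$ these heads sum to
$$2d\,\phi(0)+\phi''(0)\,t^2\|x_i-y\|^2+O(t^4),$$
and $\phi''(0)>0$ because $\phi(0)<1/2$. In the third layer, the source uses query $-1$ against this sum and copies the selected target. For small $t$ it obtains the nearest neighbor whenever that is unique, as it trivially does for $N=1$. The hard heads are limits of soft ones, and dominated convergence gives \eqref{eq:approx}.
\end{proof}

This construction recomputes the whole context for each source. From now on we study \underline{\textbf{decoders}}, in which the targets do not see the source. This is the case for cross-attention, the setting of the lower bounds in \cite{amsel}, and for causal models that read the source last.

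Fix an o-minimal expansion of the real exponential field with analytic cell decomposition, and call its definable sets and functions \emph{tame}. One may take $\R_{\rm an,exp}$ \cite{ddm} or its Pfaffian closure \cite{speissegger,lion}. In the latter, ReLU, GELU, SiLU, $\tanh$ and square roots are all tame. We use three standard facts \cite{dries,ddm}.
\begin{itemize}
\item Tameness is preserved by first-order definitions, including composition and differentiation.
\item For finitely many tame functions there is a finite cylindrical decomposition into analytic cells on which they are analytic and have constant sign ($+$, $-$ or $0$). Fixing the leading variables gives such a decomposition in the remaining ones.
\item The members of a tame family of subsets of $\R$ have boundedly many connected components.
\end{itemize}

Fix a finite set of tame activations $\R\to\R$ that includes $\exp$, ReLU and $1/t$ (with $1/0:=0$). A \emph{decoder of size $s$} starts from the coordinates of $y$, computes $s$ further numbers in turn, and outputs $d$ of them. Each number is a constant, a sum or product of two earlier numbers, an activation of an earlier number, or the output of a head,
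$$\sum_{i=0}^N\pi_iv_i,\qquad \pi=\text{softmax or hardmax of }\big(\ell_0,\ip{q}{k_1},\dots,\ip{q}{k_N}\big).$$
Here the coordinates of $q$ and the source's own logit $\ell_0$ and value $v_0$ are earlier numbers. The index $0$ may be omitted. In the lower bounds, the constants and each head's keys and values $(k_i,v_i)_{i\ge1}$ may depend on $N$ and $X$ \emph{in any way}. A fixed-size causal or cross-attention transformer, with its feed-forward blocks, normalization layers and positional embeddings, is a decoder whose size does not depend on $N$.

For a fixed context, a head depends on the source through few numbers. This leads to \underline{\textbf{superpositions}}, as in Hilbert's thirteenth problem \cite{kolmogorov,vitushkin}. Let $n\ge3$ and $u\in\R^n$. A \emph{superposition of length $S$} is a sequence $g_1,\dots,g_S:\R^n\to\R$ in which each $g_j$ is a function (a \emph{gate}) of at most $n-1$ of $u_1,\dots,u_n,g_1,\dots,g_{j-1}$. A family of superpositions with a finite-dimensional parameter $\theta$ is \emph{tame} if every $g_j$ is a tame function of $(\theta,u)$.

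We will show that a short superposition oscillates boundedly often across a suitable thin slab, however complicated its gates are. Counting oscillations is the method of \cite{telgarsky}. Bounding zeros by successive elimination and by Wronskians goes back to \cite{polya,voorhoeve,khovanskii}, and was applied to circuits in \cite{koiran}. Here each gate is eliminated along a different curve, one on which its arguments are constant. The first lemma lets us compare the zero counts along these curves. Write $u=(w,z)\in\R^{n-1}\times\R$ and $\Omega=(0,1)^{n-1}$.

\begin{lemma}\label{lem:cells}
Let $\phi_1,\dots,\phi_k$ be tame functions of $(\theta,u)$. There is $C$ such that, for all $\theta$ and $\rho>0$, every $w_0\in\Omega$ outside a set of measure $C\rho$ has the following property. The open cube $Q$ with center $w_0$ and half-side $\rho$ lies in $\Omega$, and finitely many disjoint graphs of continuous functions on $Q$ (\emph{sheets}) divide $Q\times\R$ into open \emph{bands}, so that each $\phi_i(\theta,\cdot)$ has constant sign on every sheet and band and is analytic on every band.
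\end{lemma}

\begin{proof}
Take a cell decomposition for the $\phi_i$ in the variables $(\theta,w,z)$. For fixed $\theta$ it divides the $w$-space into boundedly many cells. It suffices that $Q$ lie in $\Omega$ and in one cell. Let $A_0$ be a cell or the complement of $\Omega$, and put $A_i=A_{i-1}+[-\rho,\rho]e_i$ for $1\le i<n$. These sets form tame families in $(\theta,\rho)$, so each line parallel to $e_i$ meets $A_{i-1}$ in boundedly many intervals. By Fubini's theorem, $\Omega\cap(A_i\setminus A_{i-1})$ has measure $O(\rho)$. If $w_0\notin A_0$ but $Q$ meets $A_0$, then $w_0\in A_{n-1}\setminus A_0$. Discard this set for each choice of $A_0$.
\end{proof}

Our \underline{\textbf{hard instance}} is a multiscale version of point location among non-crossing segments in a slab, cf.\ \cite{chan}. Its parameters are integers $\Lambda\ge2$ and $T\ge n$, a multiple $B$ of $2T$, and a number $\eps>0$, always taken small in terms of $n,\Lambda,T,B$. The \emph{type} of $c\in\{1,\dots,B\}$ is its residue $t\in\{1,\dots,T\}$ modulo $T$, and its slope is
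$$a_c=a_t=\tfrac1{4n}\big(t/T,\ (t/T)^2,\ \dots,\ (t/T)^{n-1}\big).$$
Any $n$ of the vectors $(-a_t,1)$ are linearly independent, by the Vandermonde determinant. Hence there is $\kappa=\kappa(n,T)>0$ such that, for every nonzero $\zeta=(\zeta',\zeta_n)\in\R^n$,
\begin{equation}\label{eq:types}
|\zeta_n-\ip{a_t}{\zeta'}|>\kappa\|\zeta\|\quad\text{for all but at most $n-1$ types }t.
\end{equation}
For a word $\omega\in\{1,\dots,B\}^j$ with $0\le j\le\Lambda$, define an affine function and a slab:
$$h_\omega(w)=\sum_{i=1}^j\eps^i\big(\omega_i+\ip{a_{\omega_i}}{w}\big),$$
$$Z_\omega=\big\{(w,z):\ w\in\Omega,\ |z-h_\omega(w)|<(B+1)\eps^{j+1}\big\}.$$
We have $0\le\ip{a_c}{w}\le1/4$. Thus on each vertical line the slabs $Z_{\omega1},\dots,Z_{\omega B}$ of the \emph{children} of $\omega$ have disjoint closures, which lie inside $Z_\omega$ in this order. Words $\lambda$ of length $\Lambda$ are \emph{leaves}. Let $\mu_\eps$ be the uniform distribution on the union of the leaf slabs, and give $u\in Z_\lambda$ the label $b(u)=b_\lambda=(-1)^{\lambda_\Lambda}$. Under $\mu_\eps$, the vector $w$ and the letters of $\lambda$ are independent and uniform. Finally, put $y(u)=(u,1)/\|(u,1)\|$.

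\begin{lemma}\label{lem:targets}
There are unit vectors $x_\lambda=e_{n+1}+O(\eps)$ in $\R^{n+1}$, one for each leaf, such that $x_\lambda$ is the unique nearest neighbor of $y(u)$ among them for every $u$ in the closure of $Z_\lambda$.
\end{lemma}

\begin{proof}
Let $\nu_\omega=(-\nabla h_\omega,1,-h_\omega(0))$, so that $\ip{\nu_\omega}{(u,1)}=z-h_\omega(w)$. For a word $\omega$ of length $j<\Lambda$ write $\delta=\eps^{j+1}$. Then $\nu_{\omega c}=\nu_\omega-\delta(a_c,0,c)$. Set $P_\emptyset=e_{n+1}$ and
$$P_{\omega c}=P_\omega+\delta\,\frac{\ip{(a_c,0,c)}{P_\omega}}{\ip{\nu_{\omega c}}{\nu_\omega}}\,\nu_\omega .$$
By induction, $P_\omega\perp\nu_\omega$, $P_\omega=e_{n+1}+O(\eps)$, and the fraction equals $c+O(\eps)$. Put $x_\lambda=P_\lambda/\|P_\lambda\|$.

Let a leaf $\lambda'$ extend $\omega c'$. The steps after $\omega c'$ have coefficients $O(\eps\delta)$ and directions $\nu_\omega+O(\delta)$, so
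$$P_{\lambda'}=P_\omega+\delta\big(c'+O(\eps)\big)\nu_\omega+O(\eps\delta^2).$$
Let $\lambda$ extend $\omega c$, let $u\in\overline{Z_\lambda}$, and write $U=(u,1)$ and $\tau=c+\ip{a_c}{w}$. Then $\ip{\nu_\omega}{U}=\delta(\tau+O(\eps))$ and $\ip{P_\omega}{U}=1+O(\eps)$. Using $P_\omega\perp\nu_\omega$, we get
$$\log\ip{x_{\lambda'}}{U}=\log\frac{\ip{P_\omega}{U}}{\|P_\omega\|}+\frac{\delta^2}{2}\big(\tau^2-(c'-\tau)^2+O(\eps)\big).$$
The square $(c'-\tau)^2$ is at most $1/16$ for $c'=c$ and at least $9/16$ otherwise. For $\lambda'\ne\lambda$, take $\omega$ to be their longest common prefix and compare the formulas for $\lambda$ and $\lambda'$.
\end{proof}

Suppose now that Lemma~\ref{lem:cells} has been applied with $\rho=\Lambda\sqrt\eps$ to a list that includes all functions $z-h_\omega(w)\pm(B+1)\eps^{|\omega|+1}$, with $\eps$ as a parameter. Fix a point $w_0$ that it provides. The upper and lower faces of all slabs are then sheets. Let $I_\omega$ be the section of $Z_\omega$ above $w_0$. For $|\omega|=j<\Lambda$, let $Q_j$ be the open cube with center $w_0$ and half-side $(\Lambda-j)\sqrt\eps$, and put
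$$D_\omega=Z_\omega\cap(Q_j\times\R).$$
This set is open and convex. Call a function \emph{$\Delta$-simple} on $D_\omega$ if it is analytic there, has constant sign on each sheet and band, and either vanishes identically or has at most $\Delta$ zeros on $I_\omega$. In the second case its zero set in $D_\omega$ consists of at most $\Delta$ sheets.

Simple functions cannot predict the label. If $g$ is $\Delta$-simple on $D_\omega$, then
\begin{equation}\label{eq:parity}
(-1)^cg\le0\ \text{ on } I_{\omega c}\quad\text{for at least a fraction }\tfrac12-\tfrac{\Delta}{B}\text{ of the letters }c.
\end{equation}
Indeed, $g$ has constant sign on $I_{\omega(2i-1)}\cup I_{\omega(2i)}$ for all but at most $\Delta$ indices $i$.

For $|\omega|=j-1$ and a vector field $\xi=(\xi',\xi_n)$ on $D_\omega$, put
$$\zeta=\big(\xi',\ \eps^{-j}(\xi_n-\ip{\nabla h_\omega}{\xi'})\big).$$
The \emph{tests} of $\xi$ at $\omega$ are the functions
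$$F_0=\|\zeta\|^2,\qquad F_t=(\zeta_n-\ip{a_t}{\zeta'})^2-\kappa^2\|\zeta\|^2\quad(1\le t\le T).$$
We write $\xi F$ for the derivative of $F$ along $\xi$.

\begin{lemma}\label{lem:descent}
Let $|\omega|=j-1$ with $j<\Lambda$. Let $\xi\not\equiv0$ be an analytic vector field on $D_\omega$ whose tests are $\Delta$-simple. Then all but a fraction $n/T+2T^2\Delta/B$ of the letters $c$ have the following properties.
\begin{enumerate}
\item[(i)] The field $\xi$ has no zeros in $D_{\omega c}$, and one of its trajectories crosses $D_{\omega c}$ between its lower and upper faces.
\item[(ii)] Every function on $D_\omega$ that is analytic on the bands and constant along the trajectories of $\xi$ is analytic on $D_{\omega c}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark the zeros on $I_\omega$ of those tests that do not vanish identically; $F_0$ is one of these tests. There are at most $(T+1)\Delta$ marks. Divide the children into $B/T$ consecutive blocks, each containing every type once. The closed segments of $I_\omega$ spanned by the blocks are disjoint. On a segment without marks, all tests have constant sign and $\zeta\ne0$. By \eqref{eq:types}, at most $n-1$ types fail to have $F_t>0$ there. So all but the stated fraction of the letters $c$ satisfy $F_t>0$ on $\overline{I_{\omega c}}$, where $t$ is the type of $c$.

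Fix such a letter. The part of $\overline{Z_{\omega c}}$ above $Q_{j-1}$ lies in $D_\omega$ and is a union of sheets and bands, each of which meets $\overline{I_{\omega c}}$. Hence $F_t>0$ on this whole part, which gives
$$|\xi(z-h_{\omega c})|=\eps^j|\zeta_n-\ip{a_t}{\zeta'}|>\kappa\eps^j\|\xi'\|.$$
Along a trajectory in this part, $z-h_{\omega c}$ is strictly monotone and changes by at most $2(B+1)\eps^{j+1}$. Therefore $w$ moves by at most $2(B+1)\eps/\kappa<\sqrt\eps$. While it is in the slab, the trajectory through any point of $D_{\omega c}$ thus stays above a compact subset of $Q_{j-1}$, where $|\xi(z-h_{\omega c})|$ is bounded away from zero. It reaches one face in finite forward time and the other in finite backward time. A trajectory through a point of $I_{\omega c}$ even stays above $Q_j$. This proves (i).

Let $g$ be as in (ii) and $u\in D_{\omega c}$. The trajectory through $u$ joins the two faces, so at some time it lies in a band. The flow map $\Phi$ of $\xi$ for that time is analytic near $u$. Hence $g=g\circ\Phi$ is analytic near $u$.
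\end{proof}

\begin{theorem}[On the Failure of Tame Superpositions of Bounded Length]\label{th:super}
Let $n\ge3$, $S\ge1$ and $0<\eta<1/2$. There are $\Lambda,T,B$, depending only on $n,S,\eta$, with the following property. For every tame family of superpositions of length $S$ there is $\eps_0>0$ such that, for all $\eps<\eps_0$ and all members of the family,
$$\mu_\eps\big\{u:\ b(u)\,g_S(u)\le0\big\}\ge\tfrac12-\eta .$$
\end{theorem}

\begin{proof}
\emph{Step 1: formal derivatives.} A \emph{scheme} is a choice, for each $j\le S$, of a tuple $p_j$ of $n-1$ of the symbols $u_1,\dots,u_n,g_1,\dots,g_{j-1}$. There are finitely many schemes. Given one, define functions $g_{j,\alpha}$, indexed by words $\alpha$ over $\{1,\dots,n-1\}$, by $g_{j,\emptyset}=g_j$ and
\begin{equation}\label{eq:chain}
\nabla g_{j,\alpha}=\sum_{k=1}^{n-1}g_{j,\alpha k}\,\nabla p_{j,k}.
\end{equation}
Where the gradients do not exist or this linear system has no unique solution, set $g_{j,\alpha k}=0$. Each $g_{j,\alpha}$ is a tame function of $(\theta,u)$.

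Let $\mathcal P_j$ be the ring of real polynomials in the formal symbols $u_l$ and $g_{i,\alpha}$ with $i\le j$. A polynomial has \emph{height} at most $m$ if its degree and the lengths of all its words $\alpha$ are at most $m$. By recursion on $j$, \eqref{eq:chain} defines formal derivations $\partial_1,\dots,\partial_n$ that preserve each $\mathcal P_j$. Define the vector field $\xi_j$ by
$$\xi_jF=\det(\nabla p_{j,1},\dots,\nabla p_{j,n-1},\nabla F).$$
Its components lie in $\mathcal P_{j-1}$, so it maps $\mathcal P_{j-1}$ into itself. All objects with index $j$ depend on the scheme only through $p_1,\dots,p_j$.

For $j\ge1$, write $F\in\mathcal P_j$ of height at most $m$ as
\begin{equation}\label{eq:split}
F=\sum_{i=1}^Kf_iM_i,\qquad f_i\in\mathcal P_{j-1},
\end{equation}
where $M_1,\dots,M_K$ are all monomials of height at most $m$ in the symbols $g_{j,\alpha}$. The \emph{Wronskians of $F$} are the polynomials
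$$\det\big(\xi_j^{\,l}f_i\big)_{0\le l<|J|,\ i\in J}\in\mathcal P_{j-1},\qquad\emptyset\ne J\subseteq\{1,\dots,K\}.$$
Their heights are at most some $m'$. Both $K$ and $m'$ depend only on $n,S,m$, and not on the coefficients of $F$. Define
$$\Delta(0,m)=m,\qquad\Delta(j,m)=K\big(2^K\Delta(j-1,m')+1\big).$$

\emph{Step 2: parameters.} Let $m_0=m_0(n,S)\ge1$ bound the height of every quadratic form in the components of any $\xi_j$, for any scheme. Put $\Delta=\max_{j\le S}\Delta(j,m_0)$, and choose
\begin{equation}\label{eq:param}
\Lambda=S+1,\qquad T\ge4nS/\eta,\qquad B\ge8ST^2\Delta/\eta.
\end{equation}
For every scheme, list the polynomials $g_j\in\mathcal P_j$ and the tests of $\xi_j$ at all words of length $j-1$, which lie in $\mathcal P_{j-1}$. Add their Wronskians, the Wronskians of those, and so on down to $\mathcal P_0$. The length of this list and its heights are bounded independently of $\theta$ and $\eps$. Treat the coefficients as further parameters, and apply Lemma~\ref{lem:cells} to the resulting functions and the slab faces. The exceptional set has measure $O(\sqrt\eps)$ uniformly in $\theta$, hence at most $\eta/4$ for $\eps<\eps_0$. Fix $\theta$, and fix $w_0$ outside this set.

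\emph{Step 3: counting zeros.} Call the empty word \emph{regular}. Call a word $\omega$ of length $1\le j\le S$ regular with tuples $p_1,\dots,p_j$ if its parent is regular with $p_1,\dots,p_{j-1}$ and, on $D_\omega$, the function $g_j$ is analytic, $\xi_jg_j=0$, and $\xi_j$ has property (i) of Lemma~\ref{lem:descent}. In that case $p_j$ is an analytic submersion on $D_\omega$, and $g_j$ is locally an analytic function of $p_j$. The $g_{j,\alpha}$ are the partial derivatives of this function, evaluated at $p_j$. So they are analytic on $D_\omega$ and constant along $\xi_j$, and the formal derivatives in $\mathcal P_j$ agree with the true ones there.

We claim that, for regular $\omega$ of length $j$, every $F\in\mathcal P_j$ listed with height bound $m$ is $\Delta(j,m)$-simple on $D_\omega$. Assume $F\not\equiv0$ on $D_\omega$. By analyticity and constancy of signs, $F$ has no zeros in the bands, and we must count the sheets on which it vanishes. For $j=0$, its restriction to $I_\omega$ is a nonzero polynomial of degree at most $m$, and the claim follows.

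Let $j\ge1$. By induction, the Wronskians of $F$ are $\Delta'$-simple on the larger box of the parent, where $\Delta'=\Delta(j-1,m')$. Hence at most $2^K\Delta'$ sheets cut $D_\omega$ into open \emph{strips}, on each of which every Wronskian vanishes either everywhere or nowhere. Fix a strip. Follow the crossing trajectory of $\xi_j$ from the lower face until it first reaches the top of the strip, and keep the part after its last visit to the bottom of the strip. This open arc lies in the strip and meets all its sheets and bands.

On the arc, the $M_i$ in \eqref{eq:split} are constant, the $f_i$ are analytic functions of time, and the Wronskians of $F$ are their usual Wronskians. Choose a basis $f_{i_1},\dots,f_{i_k}$ of the span of the $f_i$ on the arc. Linearly independent analytic functions have a Wronskian that is not identically zero. Therefore the Wronskians of $f_{i_1},\dots,f_{i_l}$, for $l\le k$, vanish nowhere on the arc. Under this condition, every nontrivial linear combination of the basis has at most $k-1$ zeros \cite{polya}. The restriction of $F$ is such a combination, since the arc meets a band. So $F$ vanishes on at most $K-1$ sheets of each strip. Adding the cutting sheets gives at most $K(2^K\Delta'+1)$ sheets, as claimed.

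\emph{Step 4: descent.} Let $\omega$ be regular of length $j-1<S$. The at most $n-1$ arguments of the gate $g_j$ are analytic on $D_\omega$. Choose a maximal subset of them whose gradients are independent at some point of $D_\omega$. Complete it by coordinates $u_l$ to a tuple $p_j$ with $n-1$ independent gradients at that point. Then $\xi_j\not\equiv0$. By maximality, $\xi_j$ annihilates every argument of the gate, so $g_j$ is constant along its trajectories in $D_\omega$. Moreover, $g_j$ is analytic on the bands, and the tests of $\xi_j$ are $\Delta$-simple by Step 3. By Lemma~\ref{lem:descent} and \eqref{eq:param}, all but a fraction $\eta/(2S)$ of the children of $\omega$ are regular.

Thus a uniform word of length $S$ is regular with probability at least $1-\eta/2$. For such a word, $g_S$ is $\Delta$-simple by Step 3, and \eqref{eq:parity} applies with $\Delta/B\le\eta/4$. Together with the exceptional $w_0$, the losses add up to at most $\eta$.
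\end{proof}

Observe that the number of leaves depends on the length of the superposition but not on its gates. The complexity of the gates affects only $\eps_0$. We may therefore fix the number of targets first, and then use gates that store all their keys and values. Some regularity is indispensable, since arbitrary continuous gates represent every continuous function on a cube \cite{kolmogorov}. We now return to attention.

\begin{theorem}[On the Least Rank of a Fixed-Size Decoder]\label{th:rank}
Let $d\ge4$. For every $s$ there is $N_0$ such that the following holds for all $N\ge N_0$.
\begin{enumerate}
\item[(a)] Over all decoders of size $s$ with hard heads of rank at most $d-1$ and soft heads of rank at most $d-2$, the infimum in \eqref{eq:approx} is positive.
\item[(b)] If $d\ge5$, there are targets $X$ and a distribution of $y$, with unique nearest neighbors, on which every decoder of size $s$ with hard heads of rank at most $d-2$ and soft heads of rank at most $d-3$ has mean squared error at least $1/5$.
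\end{enumerate}
Conversely, $f$ is approximated by one hard head of rank $d$, and by a fixed-size causal or cross-attention transformer with soft heads of rank $d-1$. The least rank is therefore $d$ for hard attention and $d-1$ for soft attention.
\end{theorem}

\begin{proof}
Put $n=d-1$ in (a) and $n=d-2$ in (b), and use the source $y(u)$ or $(y(u),0)$, respectively. We first turn the decoder into a superposition in $u$. Since $n\ge3$, gates with two arguments are allowed. They compute the source and all steps other than heads. A soft head outputs
$$\frac{e^{\ell_0}v_0+\sum_{i\ge1}e^{\ip{q}{k_i}}v_i}{e^{\ell_0}+\sum_{i\ge1}e^{\ip{q}{k_i}}},$$
and each of the two sums is a single gate with at most $n-1$ arguments.

For a hard head, pad the query and keys with zeros to dimension $n$. The set of maximizers among $i\ge1$ depends only on the ray of $q$, which we encode by $n-1$ numbers. For $q\neq0$, let $l$ be the first index with $|q_l|=\|q\|_\infty$, take $(q_i/|q_l|)_{i\ne l}$, and add $3l\operatorname{sign}(q_l)$ to its first entry. Encode $q=0$ by zero. This code determines the ray and is computed by $O(n^2)$ semialgebraic gates with two arguments. Gates that read the code return the number of maximizers, the sum of their values, and the key and value of the first one. Then $O(n)$ gates with two arguments compare the largest logit with $\ell_0$ and form the output.

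In (a), append a linear functional of the output followed by a step function with at most $N$ steps. In (b), take the last output coordinate as $g_S$. After padding, the length $S$ depends only on $s$ and $d$. For fixed $N$ there are finitely many wirings, and all constants, keys, values and steps can be treated as real parameters. We thus obtain one tame family for each $N$. Apply Theorem~\ref{th:super} with $\eta=1/10$ and put $N_0=B^\Lambda$. Given $N\ge N_0$, fix $\eps$ small enough for the corresponding family and for Lemma~\ref{lem:targets}.

For (b), take the targets $(x_\lambda,b_\lambda)/\sqrt2$ and $N-N_0$ copies of $-e_{n+1}$. The last coordinate of the nearest neighbor is $b(u)/\sqrt2$. With $\mu_\eps$-probability at least $2/5$ we have $b\,g_S\le0$, and then the squared error is at least $1/2$.

For (a), let $X$ consist of the $x_\lambda$ and $N-N_0$ copies of $-e_{n+1}$. Choose a unit vector $e$ and $\gamma>0$ such that the numbers $\ip{e}{x_\lambda}$ are at least $4\gamma$ apart. By Lemma~\ref{lem:targets} and compactness, $X$ has a neighborhood in which every $X'$ satisfies $\|x'_\lambda-x_\lambda\|<\gamma$ and $f(X',y(u))=x'_\lambda$ on $Z_\lambda$. If an output lies within $\gamma$ of $x'_\lambda$, then a step function of its inner product with $e$ returns $b_\lambda$. Hence, for each such $X'$, every decoder has error at least $\gamma$ with $\mu_\eps$-probability at least $2/5$. The neighborhood has positive probability under uniform targets, and the law of $y(u)$ has bounded density on the sphere. This gives a positive lower bound in \eqref{eq:approx} that does not depend on the decoder.

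For the converse, a hard head with query $y$ and with keys and values $x_i$ computes $f$. In the soft case, we move one key coordinate into the values. Let $\beta>0$ and $c_0=1/(2\sqrt d)$, and let $x_{-k}$ denote $x$ without its $k$-th coordinate. For each $k\le d$ and $\sigma=\pm1$, use $d+1$ heads with
$$q=\frac{\beta\,y_{-k}}{\max(\sigma y_k,c_0)},\qquad\text{keys }(x_i)_{-k},\qquad\text{values }e^{\beta\sigma x_{i,k}}(x_i,1).$$
A positional marker makes the source's own value zero. Divide the first $d$ outputs by the last one. If $\sigma y_k>c_0$, the result is the average of the $x_i$ with weights proportional to $\exp\big(\beta\ip{x_i}{y}/(\sigma y_k)\big)$. Average these $2d$ results with weights proportional to $\mathrm{ReLU}(\sigma y_k-c_0)$, at least one of which is positive. As $\beta\to\infty$, the output stays bounded and tends to $f(X,y)$ almost surely, for every $N$.
\end{proof}

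The theorem says that the size must grow with $N$, but the recursion for $\Delta$ yields only a very slow rate. For hard attention, a degree bound can replace this recursion. A \emph{piecewise polynomial decoder of depth $L$ and width $W$} works in $L$ rounds, each producing at most $W$ numbers. Each number is the output of a ReLU, a product of two factors, or a hard head. Their inputs, and the final output, are affine functions of $y$ and of the numbers from earlier rounds. A hard-attention block with a ReLU or gated ReLU network, without normalization, takes $O(1)$ rounds.

\begin{theorem}[On the Polynomial Width of Low-Rank Hard Attention]\label{th:width}
There is an absolute constant $C$ with the following property. Let $d\ge5$ and $N\ge(2^LdW)^{CL}$. Then there are targets $X$ and a distribution of $y$, with unique nearest neighbors, on which every piecewise polynomial decoder of depth $L$, width $W$ and rank at most $d-2$ has mean squared error at least $1/5$.
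\end{theorem}

\begin{proof}
Use the instance of Theorem~\ref{th:rank}(b), with $n=d-2$ and now $\Lambda=3L+1$. Split each round into three stages. Each stage evaluates at most $nW$ finite-valued functions of $u$, which we encode by integers and call \emph{selectors}:
\begin{enumerate}
\item the signs of the query coordinates;
\item for each head, the set of maximizers among the targets;
\item the signs of the ReLU inputs and, for each head, the sign of $\ell_0$ minus the largest target logit.
\end{enumerate}
Call a word $\omega$ of length $j\le3L$ \emph{stable} if the selectors of the first $j$ stages are constant on $D_\omega$.

On a stable box, the numbers from completed rounds are polynomials in $y$ of degree at most $2^L$. A sign selector of the next stage is a function of one such polynomial. For a selector of the second kind, either $q\equiv0$ and the selector is constant, or some $q_l$ has constant nonzero sign and the selector is a function of the at most $n-1$ analytic ratios $q_i/q_l$. From these arguments, construct a field $\xi\not\equiv0$ as in Step 4 of Theorem~\ref{th:super}. The selector is constant along its trajectories.

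There are finitely many wirings, values of the selectors, choices in this construction, and words $\omega$. Their number does not depend on the weights or on $\eps$. We can therefore apply Lemma~\ref{lem:cells} at once to the slab faces, the selectors, the last output coordinate and all tests that can arise, extended by zero where a denominator vanishes.

Put $R=\sqrt{1+\|u\|^2}$. On its box, each test is a quotient of polynomials in $(u,R)$ of degree $O(n2^L)$ whose denominator has no zeros. On $I_\omega$, the numerator has the form $A_1(z)+RA_2(z)$. If the test is not identically zero, then it is nonzero on the bands, so $(A_1,A_2)\ne0$. Its zeros on $I_\omega$ are then roots of $A_1^2-R^2A_2^2$. This polynomial is nonzero, because $R^2=z^2+1+\|w_0\|^2$ is not a square. Hence all tests are $\Delta$-simple with $\Delta=O(n2^L)$. The same holds for the last output coordinate when $\omega$ is stable of length $3L$.

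By Lemma~\ref{lem:descent}(ii), each selector of the next stage is analytic, and therefore constant, on the boxes of all but a fraction $n/T+2T^2\Delta/B$ of the children. Choose the least admissible $T$ and $B$ in \eqref{eq:param}, with $\eta=1/10$ and with $3LnW$ in place of $S$. A union bound shows that a uniform word of length $3L$ is stable with probability at least $1-\eta/2$. For small $\eps$, \eqref{eq:parity} now gives squared error at least $1/2$ with probability at least $2/5$, as before. Finally, $B=(2^LdW)^{O(1)}$, and the instance needs $B^{3L+1}$ targets.
\end{proof}

For fixed $d$, beating the error $1/5$ on all inputs thus requires width $N^{\Omega(1/L)}$ at fixed depth $L$, and depth $\Omega(\sqrt{\log N})$ at polylogarithmic width. One hard head of rank $d$ makes no error. Note that in our instances the gap between the best and the second-best score is small. It depends on $N$ and on the architecture, although not on the weights, and we have not estimated it.

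\vspace{1mm}
\noindent\textbf{Conclusion.} For decoders in dimension $d\ge4$, the rank conjecture holds for hard attention, and it holds for soft attention after lowering the threshold by exactly one. No fixed depth, width or number of heads changes these thresholds, even with unbounded weights. Without a mask, a single source can be served with rank one. Two questions remain open: a polynomial width bound for soft attention, and the least rank of an unmasked model that must serve many sources at once.

\end{document}
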